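# The optimal convergence rate of Markov search with rare improvements

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how fast a comparison-based search can converge when at most a fraction $p$ of its candidates are improvements. We consider monotone methods that keep one point in a cube of dimension $d\ge2$. We ask for the supremum of the exponential rates that a single method attains, almost surely, on every function with a well-separated, nondegenerate, interior global minimum. A homogeneous Markov search may carry arbitrary self-adapted parameters, but its state does not change after a rejection. For this class, with $d$ fixed and $p\to0$, the supremum is asymptotic to
$$\frac{2^{d-1}}{2^d-1}\;p\,\ln\ln\frac1p .$$
With no constraint on $p$ it lies between $\ln 2/(2d)$ and $1/(ed)$, and it is asymptotic to $1/(ed)$ as $d\to\infty$. For methods that may also react to rejections it equals $h(p)/d$ for $p\le1/2$, where $h$ is the binary entropy. No symmetry or continuity of the sampling kernel is assumed. The upper bounds already hold on quadratic functions, for almost every location of the minimum. All rates are asymptotic in time, and we do not bound the initial phase of the methods that approach them.

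**Keywords** Global optimization · Markov search · Lazy convergence · Convergence rate · Self-adaptation · Caps of convex bodies

**Mathematics Subject Classification** 90C26 · 60J05 · 52A40 · 94A24

## 1 Introduction

Let $A=[0,1]^d$ and let $f\colon A\to[0,\infty)$ be a Borel function, possibly multimodal, with a unique global minimizer $a$. Many derivative-free methods for the problem
$$\min_{x\in A}f(x)$$
keep a single point $X_t$, draw a candidate, and move to it if it is better. They learn about $f$ only through these comparisons. Tarłowski [18] called a globally convergent method *lazy* if its probability of an improvement tends to zero. He proved laziness for broad classes of Markov methods, attributed it to the small amount of information they use, and proposed self-adaptation as a remedy. Laziness is a qualitative property, and it leaves two questions open. How much accuracy can one improvement buy when improvements are rare? And how fast can the best Markov method be?

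Most known results concern special kernels. Geometric decay of the mean error is excluded for certain non-adaptive methods in [5,19]. Lower bounds on the running time are known for symmetric sampling [21], isotropic sampling [11], and a fixed step distribution on the integers [7]. Geometric convergence has been proved for several evolution strategies [1,9,15]. For the (1+1) evolution strategy in large dimension, the exponential rate lies between $c/(\kappa d)$ and $1/d$, where $\kappa$ is the condition number [15]. For arbitrary kernels, the closest earlier result is the counting bound of Teytaud and Gelly [20], which limits the rate to $\ln2/d$ per binary comparison. It distinguishes neither frequent from rare improvements, nor methods that remember rejections from methods that forget them.

This paper gives sharp answers that depend on both distinctions (Theorem 1). Suppose improvements have small frequency $p$, and measure progress by $\ln(1/|X_t-a|)$. A method that remembers rejections can gain about $d^{-1}\ln(1/p)$ per improvement. A homogeneous Markov method on a quadratic function in fixed dimension can gain only about $\gamma_d\ln\ln(1/p)$, whatever parameters it carries, where
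$$\gamma_d=\frac{2^{d-1}}{2^d-1}.$$
This constant is optimal. Without a constraint on $p$, the best rate of Markov search is $(1+o(1))/(ed)$ as $d\to\infty$, and it is approached when a fraction $1/e$ of the candidates succeed. The methods that approach these bounds are globally convergent, and their guaranteed rates do not depend on the condition number.

Several ingredients come from elsewhere. The constant $1/e$ is the capacity of the Poisson channel [6,12], and measuring the information gained by selection through the logarithm of a survival probability goes back to Kimura [13]. Proposition 4 is a version of Horstein's feedback scheme [10]. The geometric part uses Macbeath's symmetric chords [14] and is an anisotropic relative of the wet-part estimates in [3]. Forgetting rejections, and spending objective value to pay for later moves, both occur in the discrete elitist model of Doerr and Lengler [8]. In dimension one, asymptotically optimal comparison methods for locally symmetric functions are studied in [16].

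Section 2 fixes the assumptions and states the main theorem. Section 3 proves two entropy bounds, which also cover simulated annealing. Section 4 proves the double-logarithmic bound. Section 5 constructs the matching methods, and Section 6 comments on self-adaptation.

## 2 General assumptions and optimal rates

### 2.1 General assumptions

Throughout, $d\ge2$ and $f=+\infty$ outside $A$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line. We call $f$ *regular* if there is an interior point $a$ of $A$ such that:

- **(A1)** $\inf\{f(x):|x-a|\ge\varepsilon\}>0$ for every $\varepsilon>0$;
- **(A2)** $f(a)=0$ and $f(x)=\langle x-a,G(x-a)\rangle+o(|x-a|^2)$ as $x\to a$, for some positive definite matrix $G$.

The state of a method is $S_t=(X_t,\sigma_t)\in\mathbb R^d\times\Sigma$, where $X_0\in A$ and the parameter space $\Sigma$ is any standard Borel space. The value of $f$ at a state is its value at the first component. At step $t$ a candidate state $Q_t$ is drawn from a probability kernel $P_Q(S_{t-1},\cdot)$. Neither the kernel nor the law of $S_0$ depends on $f$. A *Markov search* is given by
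$$S_t=\begin{cases}Q_t&\text{if } f(Q_t)<f(S_{t-1}),\\ S_{t-1}&\text{otherwise.}\end{cases}\tag{2.1}$$
An *adaptive search* is defined in the same way, except that after a rejection the parameter is replaced by a fixed Borel function of $(S_{t-1},Q_t)$.

### 2.2 Optimal rates

Let $N_t$ be the number of accepted candidates among the first $t$, and let $t_n$ be the time of the $n$-th acceptance, with $t_0=0$. Put
$$\ell_t=\ln\frac1{|X_t-a|},\qquad h(p)=-p\ln p-(1-p)\ln(1-p).$$

**Definition 1** For $0<p\le1$, let $\Gamma_d(p)$ be the supremum of the numbers $r$ for which there is a Markov search that satisfies, for every regular $f$,
$$\limsup_{t\to\infty}\frac{N_t}t\le p\quad\text{and}\quad\liminf_{t\to\infty}\frac{\ell_t}t\ge r\qquad\text{almost surely.}$$
Define $\Gamma_d^{\rm ad}(p)$ in the same way for adaptive searches.

**Theorem 1**

1. *For every fixed $d\ge2$,*
$$\lim_{p\to0}\frac{\Gamma_d(p)}{p\ln\ln(1/p)}=\gamma_d=\frac{2^{d-1}}{2^d-1}.$$
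2. *For $0<p\le1/e$ we have $d\,\Gamma_d(p)\le p\ln(1/p)$, with equality in the limit $d\to\infty$. Moreover,*
$$\frac{\ln2}2\le d\,\Gamma_d(1)\le\frac1e\quad(d\ge2),\qquad\lim_{d\to\infty}d\,\Gamma_d(1)=\frac1e.$$
3. *For $d\ge2$ and $0<p\le1$ we have $d\,\Gamma^{\rm ad}_d(p)=h(\min\{p,1/2\})$.*

## 3 General accept–reject search

### 3.1 Illustrative examples

When $\Sigma$ is a single point, (2.1) is the monotone homogeneous search of [18, Sect. 3]. With a nontrivial $\Sigma$ it also covers (1+1) strategies with mutative self-adaptation, in which step sizes or covariance matrices are mutated together with the point and survive only if the point does [4]. The one-fifth success rule and Accelerated Random Search [2] are adaptive searches. So is monotone search with time-dependent kernels, because the parameter can store the time.

Simulated annealing uses a different acceptance rule. To include it, we allow in this section *any* nonanticipating rule. That is, there is a filtration $(\mathcal F_t)$ such that the states, the candidates and the acceptance indicators $I_t$ are adapted, and $Q_t$ has conditional law $P_Q(S_{t-1},\cdot)$ given $\mathcal F_{t-1}$.

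### 3.2 Theory

Part (1) below refines the counting argument of [20]. Part (2) uses the fact that a rejection leaves no trace.

**Theorem 2** *For each method there is a Lebesgue null set $E$, independent of $f$ and of the acceptance rule, such that the following hold almost surely whenever $a\notin E$.*

1. *For an adaptive search, $d\,\ell_t\le t\,h(N_t/t)+6\ln(t+1)$ for all large $t$.*
2. *For a Markov search, $d\,\ell_t\le N_t\ln(t/N_t)+o(t)$.*

*Proof* In each part we construct a finite measure $\nu$ from the method alone. By the Hardy–Littlewood maximal inequality, every $a$ outside a null set satisfies
$$\nu(B(a,r))\le C_a r^d\qquad(r>0).\tag{3.1}$$

(1) For a word $w\in\{0,1\}^t$ with $n$ ones, let $\nu_w$ be the law of $X_t$ when the decisions are dictated by $w$. Put $\nu=\sum_w (t+1)^{-3}\binom tn^{-1}\nu_w$, where the sum runs over all finite words. For the actual process,
$$P\big((I_1,\dots,I_t)=w,\ X_t\in\cdot\,\big)\le\nu_w.$$
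Hence (3.1) gives
$$P\Big(N_t=n,\ |X_t-a|^d<(t+1)^{-6}\tbinom tn^{-1}\Big)\le C_a(t+1)^{-3}.$$
Sum over $n\le t$, apply the Borel–Cantelli lemma, and use $\binom tn\le e^{t h(n/t)}$.

(2) Let $\nu_n$ be the law of the position after $n$ steps of the chain that accepts every candidate, and put $\nu=\sum_{n\ge0}(n+1)^{-2}\nu_n$. Let $q_t=P(I_t=1\mid\mathcal F_{t-1})$. The state is constant between acceptances. So for Borel $\varphi\ge0$, on $\{t_n<\infty\}$,
$$\begin{aligned}
\mathbb E\big[q_{t_{n+1}}\varphi(S_{t_{n+1}});\,t_{n+1}<\infty\mid\mathcal F_{t_n}\big]
&=\mathbb E\Big[\sum_{t>t_n}\mathbf 1_{\{t_{n+1}\ge t\}}\,q_tI_t\,\varphi(Q_t)\,\Big|\,\mathcal F_{t_n}\Big]\\
&\le P_Q\varphi(S_{t_n})\,\mathbb E\Big[\sum_{t>t_n}\mathbf 1_{\{t_{n+1}\ge t\}}\,q_t\,\Big|\,\mathcal F_{t_n}\Big]\le P_Q\varphi(S_{t_n}).
\end{aligned}$$
Fix $0<\beta<1$. Iterating this inequality and using (3.1), we get
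$$\mathbb E\big[q_{t_1}\cdots q_{t_n}|X_{t_n}-a|^{-\beta d};\,t_n<\infty\big]\le\int|x-a|^{-\beta d}\,\nu_n(dx)\le C(n+1)^2.$$
Markov's inequality and the Borel–Cantelli lemma give, almost surely,
$$\beta d\,\ell_t\le\sum_{s\le t}I_s\ln(1/q_s)+O(\ln t).$$
Since $q\ln^2q$ is bounded on $(0,1]$, the strong law for martingales shows that the last sum equals $\sum_{s\le t}q_s\ln(1/q_s)+o(t)$. Likewise $\sum_{s\le t}q_s=N_t+o(t)$. The function $q\ln(1/q)$ is concave and uniformly continuous, so $\beta d\,\ell_t\le N_t\ln(t/N_t)+o(t)$. Let $\beta\to1$ along a sequence. □

**Conclusion 1** *If a monotone adaptive search is lazy on a function whose minimizer lies outside $E$, then $\ell_t/t\to0$ in probability.*

Indeed, laziness gives $\mathbb EN_t/t\to0$.

## 4 Markov search with rare improvements

We return to the rule (2.1). On a quadratic function, a candidate is accepted exactly when $a$ lies in a certain half-space. This restricts a Markov search far more than Theorem 2 suggests.

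The reason can be seen informally on a line. Suppose the method asks at random whether $a>j/\lambda$, for $j=0,\dots,\lambda$, and sees only the first positive answer. To make that answer locate $a$ to within about $1/\lambda$, it should make each question much more likely than the one below it. The wait can then be exponential in $\lambda$, while the gain is only $\ln\lambda$. In higher dimensions the method can also exploit curvature, and we need to measure by how much.

### 4.1 Caps of convex bodies

Let $K$ be a bounded convex set with $|K|>0$. Let $s_1(K)\ge\dots\ge s_d(K)$ be the semiaxes of the ellipsoid of largest volume in its closure. By John's theorem [17], $K$ lies in the $d$-fold dilate of this ellipsoid about its centre. Consequently, with constants depending only on $d$:

- **(J1)** $K$ lies in a rectangular box with sides $2d\,s_i(K)$, and $|K|\asymp s_1(K)\cdots s_d(K)$;
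- **(J2)** every $k$-dimensional orthogonal projection of $K$ has volume at most $Cs_1(K)\cdots s_k(K)$;
- **(J3)** if $K\subset K'$, then $s_i(K)\le d\,s_i(K')$ for every $i$.

Define
$$\Phi(K)=\prod_{i=1}^d s_i(K)^{2^{1-i}}.$$
The exponents add up to $1/\gamma_d$, so
$$s_1(K)\ge\Phi(K)^{\gamma_d}.\tag{4.1}$$

For an open convex $K$ and $a\in K$, put
$$r_i(a)=\sup\{v_i:\ v_1=\dots=v_{i-1}=0,\ a+v\in K,\ a-v\in K\}.$$
These functions are positive and concave on $K$.

**Proposition 1** *If $K\subset[0,1]^d$ is open and convex and $w_1,\dots,w_d\in(0,1]$, then*
$$\big|\{a\in K:\ r_i(a)<w_i\text{ for all }i\}\big|\le C_d\prod_{i=1}^dw_i^{2^{1-i}}.$$

*Proof* We use induction on the dimension. In dimension one the measure is at most $2w_1$. For the inductive step put
$$w=w_1,\qquad u=\prod_{i\ge2}w_i^{2^{2-i}},\qquad \xi=w/\sqrt u\ge w.$$
We must bound the measure by $Cw\sqrt u$.

Let $(x_-,x_+)$ be the projection of $K$ on the first axis, and let $K_x\subset\mathbb R^{d-1}$ be the section over $x$. On this section, $r_2,\dots,r_d$ are the functions associated with $K_x$. By induction each section contributes at most $Cu$. The sections within $2\xi$ of $x_-$ or $x_+$ therefore contribute at most $C\xi u=Cw\sqrt u$ in total.

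Let $[y_-,y_+]$ be the interval of the remaining $x$, if there are any. If $a=(x,a')$ and $r_1(a)<w$, then $a'$ lies outside the subset $\frac12(K_{x-w}+K_{x+w})$ of $K_x$. Put $g(x)=|K_x|^{1/(d-1)}\le1$. By the Brunn–Minkowski inequality [17], $g$ is concave and the set of such $a'$ has measure at most
$$g(x)^{d-1}-\Big(\frac{g(x-w)+g(x+w)}2\Big)^{d-1}\le\frac{d-1}2\big(D(x)-D(x+w)\big),$$
where $D(x)=g(x)-g(x-w)$. At distance at least $\xi$ from $x_\pm$, the slope of $g$ is at most $1/\xi$ in absolute value. Thus
$$\int_{y_-}^{y_+}\big(D(x)-D(x+w)\big)\,dx=\int_{y_-}^{y_-+w}D-\int_{y_+}^{y_++w}D\le\frac{2w^2}\xi=2w\sqrt u.\qquad\square$$

**Proposition 2** *Let $0<\beta<1$. For bounded convex $K$ put $V(K)=|K|\,\Phi(K)^{-\beta}$, with $V(K)=0$ if $|K|=0$. Let $H$ be a random set that is either a half-space or empty, and suppose that $P(a\in H)\le q$ for all $a\in K$. Then for every bounded convex $K'\supset K$,*
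$$\mathbb E\,V(K\cap H)\le C_{d,\beta}\,q\,V(K').$$

*Proof* By (J1), $V(K)\asymp\prod_i s_i(K)^{1-\beta2^{1-i}}$. All these exponents are positive, so (J3) gives $V(K)\le CV(K')$. It suffices to treat $K'=K$, with $K$ open and nonempty. Choose the coordinate axes parallel to the box in (J1), and put
$$\rho(a)=\prod_i\big(s_i(K)/r_i(a)\big)^{2^{1-i}}.$$
Rescale the box to the unit cube and split $K$ according to the dyadic sizes $2^{-n_i}$ of the rescaled $r_i$. Proposition 1 gives
$$\int_K\rho^\beta\le C|K|\sum_{n_1,\dots,n_d\ge0}\ \prod_i2^{-(1-\beta)n_i2^{1-i}}\le C|K|.$$

Let $a\in K\cap H$. For each $i$ choose a vector $v^{(i)}$ admissible in the definition of $r_i(a)$, with $v_i^{(i)}\ge r_i(a)/2$. The half-space $H$ contains at least one of the points $a\pm v^{(i)}$. These vectors form a triangular system. Hence the projection of $K\cap H$ on the first $k$ coordinates contains a simplex of volume at least $c\,r_1(a)\cdots r_k(a)$. By (J2),
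$$\prod_{i\le k}s_i(K\cap H)\ge c\prod_{i\le k}r_i(a)\qquad(k=1,\dots,d).$$
Raise the $k$-th inequality to the power $2^{-k}$ for $k<d$, raise the last to the power $2^{1-d}$, and multiply. This gives $\Phi(K\cap H)\ge c\,\Phi(K)/\rho(a)$. Therefore
$$\mathbb E\,V(K\cap H)\le C\,\Phi(K)^{-\beta}\int_K\rho(a)^\beta\,P(a\in H)\,da\le Cq\,V(K).\qquad\square$$

### 4.2 The upper bound

**Theorem 3** *For every $\eta>0$ there is $C=C(d,\eta)$ with the following property. Fix a Markov search and a positive definite $G$, and let $f_a(x)=\langle x-a,G(x-a)\rangle$ on $A$. For almost every $a\in A$, almost surely on $\{N_t\to\infty\}$, the search on $f_a$ satisfies*
$$\ell_t\le N_t\Big((\gamma_d+\eta)\ln\ln\frac{3t}{N_t}+C\Big)\qquad\text{for all large }t.$$

*Proof* By Fubini's theorem we may take $a$ uniformly distributed on $A$. For states $z,z'$, let $H(z,z')$ be the set of those $a\in\mathbb R^d$ for which $z'$ is accepted at $z$. When $z$ has its position in $A$, this set is an open half-space or is empty. Put
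$$\psi_z(a)=P_Q\big(z,\{z':a\in H(z,z')\}\big),\qquad D(z,j)=\operatorname{conv}\{a\in A:\psi_z(a)\le2^{-j}\}.$$
The function $\psi_z$ is lower semicontinuous, so $D(z,j)$ is compact. A half-space that contains a convex combination of some points contains one of those points. Carathéodory's theorem therefore gives
$$\psi_z\le(d+1)2^{-j}\quad\text{on }D(z,j).\tag{4.2}$$

On $\{t_n<\infty\}$ let $Z_n=S_{t_n}$ and $\psi_n=\psi_{Z_{n-1}}(a)$, and define the integer $j_n\ge0$ by $2^{-j_n-1}<\psi_n\le2^{-j_n}$. Put
$$K_0=A,\qquad K_n=K_{n-1}\cap D(Z_{n-1},j_n)\cap H(Z_{n-1},Z_n).$$
The convex set $K_n$ contains $a$ and is a function of the history $(Z_0,j_1,Z_1,\dots,j_n,Z_n)$.

Given $a$ and $Z_{n-1}=z$, the law of $Z_n$ is $\mathbf 1\{a\in H(z,z')\}\,P_Q(z,dz')/\psi_z(a)$. Hence, on $\{t_n<\infty\}$, the joint law of $a$ and the history is dominated by
$$\mathbf 1\{a\in K_n\}\,da\,d\mu_n,\qquad d\mu_n=P(S_0\in dz_0)\prod_{i=1}^n2^{j_i+1}P_Q(z_{i-1},dz_i),\tag{4.3}$$
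with counting measure in each $j_i$. Under this dominating measure $a$ is uniform on $K_n$ given the history. In particular $|K_n|>0$ almost surely. We derive three estimates, all restricted to $\{t_n<\infty\}$, $n\ge1$.

*The sets $K_n$ shrink slowly.* Choose $\beta<1$ with $\gamma_d/\beta^2=\gamma_d+\eta$. By (4.2) and Proposition 2, for each $j$,
$$2^{j+1}\int V\big(K_{n-1}\cap D(z,j)\cap H(z,z')\big)\,P_Q(z,dz')\le C\,V(K_{n-1}).$$
Multiply by the summable weight $(1+j)^{-1/\beta}$, sum over $j$, and iterate. By (4.3),
$$\mathbb E\Big[\Phi(K_n)^{-\beta}\prod_{i\le n}(1+j_i)^{-1/\beta}\Big]\le\int V(K_n)\prod_{i\le n}(1+j_i)^{-1/\beta}\,d\mu_n\le C^n.\tag{4.4}$$

*The error is not much smaller than $K_n$.* By (4.2),
$$\sum_j2^{j+1}\psi_z(a)\,\mathbf 1\{a\in D(z,j)\}\le4(d+1),$$
so $\int|K_n|\,d\mu_n\le(4d+4)^n$. By (J1), a ball of radius $\varepsilon s_1(K)$ covers at most a fraction $C\varepsilon$ of $K$. Using (4.3) again,
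$$P\big(|X_{t_n}-a|\le\varepsilon s_1(K_n)\big)\le C^n\varepsilon.\tag{4.5}$$

*Large $j_i$ cost time.* Given $a$ and the accepted states, the waiting times $T_i=t_i-t_{i-1}$ are independent and geometric with parameters $\psi_i$. Thus conditionally $P(\psi_iT_i\le y)\le y$, and
$$\mathbb E\prod_{i\le n}(\psi_iT_i)^{-1/2}\le2^n.\tag{4.6}$$

Now apply Markov's inequality and the Borel–Cantelli lemma. By (4.5), (4.1) and (4.4), for all large $n$,
$$\ell_{t_n}\le\gamma_d\ln\frac1{\Phi(K_n)}+Cn\le(\gamma_d+\eta)\sum_{i\le n}\ln(1+j_i)+Cn.$$
By (4.6) and the concavity of the logarithm, for all large $n$,
$$\sum_{i\le n}j_i\le\sum_{i\le n}\log_2(9T_i)\le n\log_2(9t_n/n).$$
A second use of concavity gives $\sum_{i\le n}\ln(1+j_i)\le n\ln\ln(3t_n/n)+Cn$. Finally take $n=N_t$, so that $\ell_t=\ell_{t_n}$ and $t_n\le t$. □

## 5 Optimal methods

We first describe procedures that locate a point by half-space questions. We then show that each such procedure yields a globally convergent search with the same efficiency.

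### 5.1 Protocols

An unknown point $\alpha$ lies in $W=[-2,2]^d$. A *protocol* is a finite rooted tree. Each inner node has finitely many *options*, with positive probabilities adding up to one. An option is one of the following:

- a *question*, which is an open half-space $H$ and is answered yes when $\alpha\in H$;
- a *tick*, which is labelled by an axis $k\in\{1,\dots,d\}$ and is always answered yes;
- an *idle* option, which is always answered no.

Options are drawn until one is answered yes, and the protocol passes to the child attached to that option. An *adaptive protocol* may also contain *adaptive nodes*, which have a single question and one child for each answer. Every leaf carries an estimate $\hat\alpha\in W$.

The accepted ticks cut a path into *stages*. The axis of a stage is that of the tick that opened it. We require that no question is offered before the first tick, and that each stage with axis $k$ has one of two types.

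- **(T1)** All its questions have the form $\pm(\alpha_i-s)>0$ with $i\ne k$.
- **(T2)** For some $m$, it accepts at most $m$ questions. After $l$ acceptances, every question offered has the form $\langle\theta,\alpha\rangle>s$, where the unit vector $\theta$ makes an angle at most $1/(8m)$ with $(-1)^{l+1}e_k$.

Answers are *$\varepsilon$-accurate* if they are correct except possibly for questions whose boundary lies within $\varepsilon$ of $\alpha$. A protocol has *precision* $L\ge2$ if there is $\varepsilon>0$ such that, for every $\alpha\in W$ and all $\varepsilon$-accurate answers, each nonadaptive node has an option answered yes and the leaf reached satisfies $|\hat\alpha-\alpha|_\infty\le e^{-L}$.

A stage may be declared *clocked* if each of its nodes offers exactly one tick, always with the same axis and the same probability $\tau$. The *price* of that whole stage is $1/\tau$. An adaptive node has price $1$. The price of any other node is the reciprocal of its smallest option probability.

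A protocol has *costs* $(\mathsf N,\mathsf T,\mathsf T_0)$ if the following hold:

- If the answers are correct and $\alpha$ has any density on $W$ bounded by $2^{-d}$, then the expected number of yes answers is at most $\mathsf N$ and the expected total price is at most $\mathsf T$.
- On every path, the clocked stages and adaptive nodes have total price at least $\mathsf T_0$.

### 5.2 From protocols to global search

**Proposition 3** *If a protocol has precision $L$ and costs $(\mathsf N,\mathsf T,\mathsf T_0)$, then $\Gamma_d(p)\ge L/\mathsf T$ whenever $p=1$ or $\mathsf N<p\,\mathsf T_0$. For an adaptive protocol the same holds with $\Gamma_d^{\rm ad}$.*

*Proof* Fix a small $\eta>0$. The tree contains finitely many questions. We can therefore choose $\varepsilon\in(0,1)$ so small that $\varepsilon$-accurate answers preserve the precision and increase the bounds $\mathsf N$ and $\mathsf T$ by at most $\eta$.

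*Step 1: answers as comparisons.* Let $J$ be the depth of the tree and let $R$ be large. To each non-idle option we attach a model candidate $u'$, in terms of the current model point $u$. Its *gain* is $|u-\alpha|^2-|u'-\alpha|^2$. The constants in $O(\cdot)$ below do not depend on $R$.

For the $l$-th tick, with axis $k$, take $u'=R(2-l/J)e_k$.

For a question $\pm(\alpha_i-s)>0$ of type (T1), take $u'=u\pm e_i+\mu e_k$, where $\mu$ is the root of smaller modulus of the equation $|u'|^2=|u|^2\pm2s$. During the stage $u_k\ge R/2$ and the other coordinates are $O(1)$, so $\mu=O(1/R)$. The gain is $\pm2(\alpha_i-s)+2\mu\alpha_k$.

For a question of type (T2), let $u'$ be the reflection of $u$ in the boundary hyperplane. The gain is
$$4\big(s-\langle\theta,u\rangle\big)\big(\langle\theta,\alpha\rangle-s\big).$$
After $l$ reflections, $u$ makes an angle at most $l/(4m)+O(1/R)$ with $(-1)^le_k$. Hence $\langle\theta,u\rangle\le-R/2$ for every question offered.

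Questions change $|u|$ by $O(1)$, whereas each tick after the first reduces it by $R/J-O(1)$. We can therefore fix $R$ so large that:

- every tick after the first has gain at least $1$;
- every question whose boundary is farther than $\varepsilon$ from $\alpha$ has a gain of the correct sign and of modulus at least $\varepsilon$;
- all model points satisfy $R/2\le|u-\alpha|\le3R$.

*Step 2: the method.* A *frame* is a pair $(b,M)$ consisting of a point and an invertible matrix. An *epoch* is one execution of the protocol. It uses a fresh shift $U$, uniform on $[-1,1]^d$, and represents the model point $u$ by $b+M(u-U)$. Acceptance of a candidate counts as the answer yes. An idle option proposes the current point. At the leaf, the frame is replaced by
$$\big(b+M(\hat\alpha-U),\ e^{-L}M\big).$$

A *run* is a sequence of epochs. It is *abandoned*, and then only idles, if for some $j$ its first $j$ epochs have more than $j(\mathsf N+2\eta)+C_0$ yes answers or a total price above $j(\mathsf T+2\eta)+C_0$. The constant $C_0$ is chosen in Step 4 and does not depend on $f$.

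In each step the method continues its run with probability $1-\eta$. Otherwise it makes a *global trial*: at the current point $x$ it proposes a uniform $y\in A$, together with a new run whose frame is
$$(y+\rho\xi,\ \rho\,\Xi),\qquad\rho=|y-x|.$$
Here the vector $\xi$ and the matrix $\Xi$ have independent standard normal entries. The method starts at any point of $A$ with an abandoned run.

The parameter stores the frame, the shift, the node and the counters. Each shift is drawn as part of the candidate that starts the run or ends the preceding epoch. Except at adaptive nodes, the parameter changes only on acceptance, so the method belongs to the required class.

Let $f$ be regular. The global trials and (A1), (A2) imply $X_t\to a$ almost surely. We may disregard paths that hit $a$, since on them $\ell_t$ is eventually infinite and $N_t$ is bounded. Call a run *endless* if it completes infinitely many epochs.

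*Step 3: every endless run is fast.* This step makes no assumption on the frame. The tick of a clocked stage always proposes the same point, and $f(X_t)$ does not increase. If that tick is rejected once, it is rejected forever. So in an endless run each clocked stage ends at the first draw of its tick, after a geometric number of draws whose mean is the price. An adaptive node takes one draw. At any other node, either no option is ever accepted, or the number of draws is geometric with mean at most the price.

By the strong law for martingales, the first $j$ epochs of an endless run take between $j\mathsf T_0-o(j)$ and $j(\mathsf T+2\eta)+o(j)$ draws. The global trials multiply this by $(1+o(1))/(1-\eta)$. The frame centres converge, and during epoch $j$ the point $X_t$ is within $O(e^{-Lj})$ of their limit. That limit must be $a$. Thus
$$\liminf\frac{\ell_t}t\ge\frac{(1-\eta)L}{\mathsf T+2\eta},\qquad\limsup\frac{N_t}t\le\frac{\mathsf N+2\eta}{\mathsf T_0}.\tag{5.1}$$

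*Step 4: some run is endless.* Call a frame *accurate* if $|M^{-1}(a-b)|_\infty\le1$ and, for some $\omega>0$,
$$\Big|\frac{f(a+sMv)}{s^2\omega^2}-|v|^2\Big|\le\frac\varepsilon3\qquad(|v|\le3R,\ 0<s\le1).\tag{5.2}$$
Consider an epoch with an accurate frame whose first tick is an improvement. The point $\alpha=M^{-1}(a-b)+U$ lies in $W$ and has conditional density at most $2^{-d}$. The model point $u$ is represented by $a+M(u-\alpha)$. By Step 1 and (5.2), the answers are $\varepsilon$-accurate. So, unless a global trial interrupts it, the epoch terminates and the next frame is again accurate. The next first tick is again an improvement, because $3Re^{-L}\le3Re^{-2}<R/2$ and $R$ is large.

The number of yes answers and the price in an epoch are bounded, with conditional means at most $\mathsf N+\eta$ and $\mathsf T+\eta$. By Azuma's inequality we can choose $C_0$ so that a run which starts in this way is abandoned with probability at most $1/2$.

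Now suppose a global trial is accepted at a point $x$ close to $a$. From here on the constants may depend on $f$ and on the method. The point $y$ is uniform on $\{f<f(x)\}$, and this set lies between two balls about $a$ with radii comparable to $|x-a|$. With probability at least $c$ we therefore have $c|x-a|\le|y-a|\le|x-a|/2$. In that case
$$\rho\asymp|x-a|,\qquad |a-y|\le\rho,\qquad f(y)\asymp\rho^2.$$
Fix a small $\omega_0>0$. With probability bounded below, $\Xi$ and $\xi$ lie in prescribed small neighbourhoods of $\omega_0G^{-1/2}$ and $(a-y)/\rho$. By (A2) the new frame is then accurate with $\omega=\omega_0\rho$. Its first tick has value at most $\omega^2(9R^2+1)<f(y)$, so it is an improvement.

In epoch $j$ of such a run the current value is at most $C\rho^2e^{-2Lj}$. A global trial then succeeds with probability at most $C\rho^de^{-dLj}$. The mean number of global trials per epoch is bounded, so the run is interrupted before being abandoned with probability at most $C\rho^d\le1/4$.

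Hence every run started close enough to $a$ is endless with conditional probability bounded below. A run that is not endless accepts finitely many candidates, and is almost surely replaced through a global trial. Since $X_t\to a$, the conditional Borel–Cantelli lemma shows that some run is endless. So (5.1) holds almost surely. Let $\eta\to0$. □

### 5.3 Two building blocks

All our protocols end with the same *closing phase*. Its input is a finite set of breakpoints for each coordinate $i$. Those lying in $(-2,2)$ cut $[-2,2]$ into *gaps*. A *split* at $s$ is a node with the two questions $\alpha_i<s+\zeta$ and $\alpha_i>s-\zeta$, each of probability $1/2$. Its price is $2$.

For each $i$ in turn, the closing phase makes a tick with an axis different from $i$. It then selects a gap by binary search with splits at the breakpoints, and bisects this gap by further splits until its length is at most $e^{-L}$. The midpoint is $\hat\alpha_i$.

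Take $\varepsilon<\zeta<e^{-L}/4$. With $\varepsilon$-accurate answers every split has a positive answer, and $\alpha_i$ stays within $2\zeta$ of the retained interval. So the estimate has precision $L$, whatever the breakpoints were. We also take $\zeta$ so small that $\alpha_i$ is within $\zeta$ of one of the finitely many possible breakpoints with probability at most $e^{-L}$. With at most $m$ breakpoints, the expected number of splits for coordinate $i$ is then at most
$$\lceil\log_2(m+1)\rceil+\Big(\frac L{\ln2}+3\Big)\Big(P\big(\text{the gap of }\alpha_i\text{ is longer than }e^{-L}\big)+e^{-L}\Big).\tag{5.3}$$

The second building block is Horstein's scheme [10], in the case where a positive answer may be lost.

**Proposition 4** *Let $0<p<1$ and $0<\chi\le1$. Let $\vartheta$ be uniform on $[-2,2]$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\chi$, independent of $\vartheta$. Let $s_l$ be the $p$-quantile of the conditional law of $\vartheta$ given $Y_1,\dots,Y_{l-1}$, and put $Y_l=\xi_l\mathbf 1\{\vartheta<s_l\}$. Put $I=h(p)$ if $\chi=1$, and $I=\chi p\ln(1/p)$ otherwise.*

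*Then $m^{-1}\sum_{l\le m}Y_l\to\chi p$ in probability. For every $\eta>0$, with probability tending to one, the gap of $s_1,\dots,s_m$ that contains $\vartheta$ has length at most $e^{-(1-\eta)Im}$.*

*Proof* By the choice of $s_l$, the $Y_l$ are independent with mean $\chi p$. So $n_1=\sum_{l\le m}Y_l$ satisfies $n_1/m\to\chi p$. Let $n_2=\#\{l\le m:\vartheta<s_l\}$. Since $n_1-\chi n_2$ is a martingale with bounded increments, $n_2/m\to p$.

By Bayes' formula, the conditional density after $m$ rounds is constant on each gap. On the gap of $\vartheta$ it equals
$$\tfrac14\,p^{-n_1}(1-\chi)^{n_2-n_1}(1-\chi p)^{-(m-n_1)},$$
with $0^0=1$. The length of the gap is at most the reciprocal of this number. The logarithm of the density, divided by $m$, tends to
$$\chi p\ln(1/p)+\varphi(\chi p)-p\,\varphi(\chi),\qquad\varphi(x)=-(1-x)\ln(1-x).$$
For $\chi=1$ this is $h(p)$. In general it is at least $\chi p\ln(1/p)$, because $\varphi$ is concave and $\varphi(0)=0$. □

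These conclusions persist for the same thresholds when $\vartheta$ has any density bounded by twice the uniform one, since probabilities then increase by a factor of at most two.

### 5.4 Rare improvements

The next protocol matches Theorem 3. Its questions are tangent half-spaces of paraboloids. One positive answer gains a factor $\lambda$ across the paraboloid and a factor $\sqrt\lambda$ along it.

**Proposition 5** $\displaystyle\liminf_{p\to0}\frac{\Gamma_d(p)}{p\ln\ln(1/p)}\ge\gamma_d$.

*Proof* Fix a positive multiple $m$ of $2^{d-1}$ and put $\kappa=(32m)^{-2}$. For small $p$ let
$$\lambda=\Big\lfloor\frac{\ln(1/p)}{(\ln\ln(1/p))^2}\Big\rfloor,\qquad\Lambda=\lambda^{d+1}.$$
The constants below may depend on $m$ and $d$, but not on $p$. The main part of the protocol has one stage for each axis $k=d,d-1,\dots,1$. Stage $k$ consists of $m_k=2^{k-d}m$ *rounds*, each of which is a single node.

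*One stage.* Stage $k$ receives a ball in $\mathbb R^k$, of radius $w_k$, that is meant to contain $(\alpha_1,\dots,\alpha_k)$. For $k=d$ this is the ball of radius $2\sqrt d$ about the origin. Write $y'=(y_1,\dots,y_{k-1})$ and $q(y')=\kappa|y'|^2/w_k$. The stage maintains an affine function $g$ on $\mathbb R^{k-1}$, a point $b\in\mathbb R^{k-1}$ and a number $\delta$, which are meant to satisfy
$$|\alpha_k-g(\alpha')|\le\delta,\qquad q(\alpha'-b)\le\delta.\tag{5.4}$$
Initially $g$ is constant, $(b,g)$ is the centre of the ball, and $\delta=w_k$.

The rounds use alternating signs $\varsigma=-1,+1,-1,\dots$. In a round put
$$\Delta=\frac\delta{2\lambda},\qquad\phi(y)=\varsigma\big(y_k-g(y')\big)+q(y'-b).$$
Choose a net of at most $\lambda^d$ points in the ball $\{q(\cdot-b)\le\delta\}$, such that every $y'$ in this ball has a net point $\tilde b$ with $q(y'-\tilde b)\le\Delta$. This is possible for large $\lambda$. For each net point $\tilde b$ and each integer $j$ with $|j|\le5\lambda$, offer the question
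$$\phi(\alpha)-q(\alpha'-\tilde b)-j\Delta>0\tag{5.5}$$
with weight $\Lambda^j$. Also offer a tick of weight $\Lambda^{-5\lambda}$, which leads directly to the closing phase with no breakpoints. The probabilities are proportional to the weights. The tick ensures that some option is always answered yes.

The quadratic terms in (5.5) cancel, so its left side is $\varsigma(\alpha_k-\tilde g(\alpha'))$ for an affine function $\tilde g$. If this question is accepted, replace $(g,b,\delta)$ by $(\tilde g,\tilde b,\delta/\lambda)$. We have
$$|\nabla\tilde g-\nabla g|=2\kappa|\tilde b-b|/w_k\le2\sqrt{\kappa\delta/w_k}.$$
Summing over the rounds, all slopes are at most $4\sqrt\kappa=1/(8m)$. The stage is therefore of type (T2).

*One round.* Suppose that (5.4) holds and the answers are correct. Then $-\delta\le\phi(\alpha)\le2\delta$. Let $j^*$ be the largest integer with $j^*\Delta<\phi(\alpha)-\Delta$. Then $|j^*|<5\lambda$, and some question with index $j^*$ is answered yes. The tick and all questions with $j<j^*$ have total weight at most $3\Lambda^{j^*}/\lambda$. So with probability at least $1-3/\lambda$ the accepted option is a question with $j\ge j^*$.

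In that case the left side of (5.5) and $q(\alpha'-\tilde b)$ are nonnegative, and their sum is
$$\phi(\alpha)-j\Delta\le2\Delta=\delta/\lambda.$$
Thus (5.4) is preserved.

*All stages.* With probability $1-O(1/\lambda)$, condition (5.4) holds throughout. Stage $k$ ends with $\delta_k=w_k\lambda^{-m_k}$. It passes on the ball about $b$ of radius
$$w_{k-1}=\sqrt{\delta_kw_k/\kappa}=\kappa^{-1/2}w_k\lambda^{-m_k/2}.$$
Since $m_{k-1}=m_k/2$, we get $\delta_{k-1}=\kappa^{-1/2}\delta_k$. Hence $\delta_k\le C\lambda^{-m}$ for every $k$.

Let $g_k$ be the final affine function of stage $k$. Define successively $z_1=g_1$ and $z_k=g_k(z_1,\dots,z_{k-1})$. The slopes are at most one, so $|z-\alpha|_\infty\le C_1\lambda^{-m}$. Define $L$ by $e^{-L}=4C_1\lambda^{-m}$, and run the closing phase with the breakpoints $z_i\pm e^{-L}/2$.

*Costs.* There are $\sum_km_k=m/\gamma_d$ rounds. Each has price $e^{O(\lambda\ln\lambda)}=p^{-o(1)}$. Since $L=O(\ln\lambda)$, estimate (5.3) gives at most $2+o(1)$ expected splits per coordinate. Put $\mathsf N=m/\gamma_d+4d+2$. In front of the protocol place a clocked stage that offers only a tick and an idle option, with price $\mathsf T_0=(\mathsf N+1)/p$.

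For small $p$ the protocol then has costs $(\mathsf N,(1+o(1))\mathsf T_0,\mathsf T_0)$, and $L\sim m\ln\ln(1/p)$. Proposition 3 gives
$$\liminf_{p\to0}\frac{\Gamma_d(p)}{p\ln\ln(1/p)}\ge\frac m{m/\gamma_d+4d+3}.$$
Let $m\to\infty$. □

### 5.5 The main result

*Proof of Theorem 1* For the upper bounds, apply Theorems 2 and 3 to $f(x)=|x-a|^2$, where $a$ is an interior point outside the exceptional null sets. Theorem 2 gives
$$d\,\Gamma_d^{\rm ad}(p)\le\max_{q\le p}h(q),\qquad d\,\Gamma_d(p)\le\max_{q\le p}q\ln(1/q).$$
It also shows that $\ell_t/t\to0$ when $N_t$ stays bounded. For $\eta\le1$ and $C\ge2$, the function $q\big((\gamma_d+\eta)\ln\ln(3/q)+C\big)$ increases on $(0,1]$. So Theorem 3 gives
$$\Gamma_d(p)\le p\big((\gamma_d+\eta)\ln\ln(3/p)+C\big).$$
Together with Proposition 5 this proves (1). Three lower bounds remain, and each follows from Proposition 3.

*Markov search in every dimension.* The closing phase alone, with no breakpoints, has price $2dL/\ln2+O(1)$. Letting $L\to\infty$ gives $\Gamma_d(1)\ge\ln2/(2d)$.

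*Markov search in large dimension.* Fix $0<p<1/e$, and put $\tau=d^{-1/2}$ and $w=(1-\tau)/(d-1)$. After an opening tick, run $m$ clocked stages with axis $d$. Each draw is the tick with probability $\tau$, and is each coordinate $i<d$ with probability $w$. Drawing $i$ in stage $l$ asks whether $\alpha_i<s_{i,l}$. If this was already answered yes in the stage, the draw is idle.

The threshold $s_{i,l}$ is computed as in Proposition 4, from the earlier outcomes of coordinate $i$ alone. That coordinate is drawn before the tick with probability $\chi=w/(w+\tau)$, independently of $\alpha$ and independently from stage to stage. Thus Proposition 4 applies to each $i<d$.

Put $L=(1-\eta)m\chi p\ln(1/p)$, and close with the breakpoints $s_{i,l}$, using none for coordinate $d$. As $m\to\infty$, estimate (5.3) gives $o(m)$ expected splits for each $i<d$. Coordinate $d$ needs at most $L/\ln2+3$ splits, and $L\le m/e$. For large $m$ the costs are therefore
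$$\mathsf N=m\big((d-1)\chi p+2\big),\qquad\mathsf T=m(\tau^{-1}+2),\qquad\mathsf T_0=m/\tau.$$
We have $(d-1)\chi\tau\le1$ and $d\chi\tau=1-O(d^{-1/2})$. Letting $\eta\to0$, we obtain for large $d$
$$d\,\Gamma_d\big(p+3d^{-1/2}\big)\ge\big(1-O(d^{-1/2})\big)\,p\ln(1/p).$$
Since $\Gamma_d$ is nondecreasing and $p\ln(1/p)$ is continuous, this completes (2).

*Adaptive search.* Fix $0<p<1/2$. For each coordinate $i$, make a tick with another axis. Then ask the $m$ questions of Proposition 4, with $\chi=1$, at adaptive nodes. Close with these thresholds as breakpoints and $L=(1-\eta)m\,h(p)$. By Proposition 4 and (5.3), the costs are
$$\mathsf N=dmp+o(m),\qquad\mathsf T=dm+o(m),\qquad\mathsf T_0=dm.$$
Hence $\Gamma_d^{\rm ad}(p')\ge h(p)/d$ for every $p'>p$, and (3) follows by continuity. □

## 6 Self-adaptation

Theorem 1 measures what a method gains by reacting to its failures. When improvements may be frequent, the gain is a bounded factor: $\Gamma_d^{\rm ad}(1)/\Gamma_d(1)$ lies between $e\ln2\approx1.88$ and $2$. When improvements are rare and $d$ is fixed, the ratio grows like
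$$\frac{\ln(1/p)}{d\,\gamma_d\ln\ln(1/p)}.$$
Parameters that are inherited only through accepted candidates cannot close this gap, however many there are.

For comparison, the isotropic (1+1) evolution strategy with an ideally tuned step size has rate about $0.202/d$ on the sphere function in large dimension, at success probability about $0.27$ [4]. The corresponding optimal values are about $0.368/d$ at frequency $1/e$ for Markov search, and about $0.693/d$ at frequency $1/2$ for adaptive search.

The methods of Section 5 serve to prove that the bounds are sharp. They use an auxiliary parameter, and they find the local quadratic form by random guessing, so their initial phase can be extremely long. We have not shown that the same rates can be approached with a short initial phase. The exact value of $\Gamma_d(1)$ in a fixed dimension also remains open; Theorem 1 places $d\,\Gamma_d(1)$ between $0.346$ and $0.368$.

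## References

1. Akimoto, Y., Auger, A., Glasmachers, T., Morinaga, D.: Global linear convergence of evolution strategies on more than smooth strongly convex functions. SIAM J. Optim. **32**, 1402–1429 (2022)
2. Appel, M.J., LaBarre, R., Radulović, D.: On accelerated random search. SIAM J. Optim. **14**, 708–731 (2003)
3. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika **35**, 274–291 (1988)
4. Beyer, H.G., Schwefel, H.P.: Evolution strategies: a comprehensive introduction. Nat. Comput. **1**, 3–52 (2002)
5. Chen, Y., He, J.: Average convergence rate of evolutionary algorithms II: continuous optimization. arXiv:1810.11672
6. Davis, M.H.A.: Capacity and cutoff rate for Poisson-type channels. IEEE Trans. Inf. Theory **26**, 710–715 (1980)
7. Dietzfelbinger, M., Rowe, J.E., Wegener, I., Woelfel, P.: Tight bounds for blind search on the integers. In: STACS 2008, pp. 241–252 (2008)
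8. Doerr, C., Lengler, J.: OneMax in black-box models with several restrictions. Algorithmica **78**, 610–640 (2017)
9. Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263 (2026)
10. Horstein, M.: Sequential transmission using noiseless feedback. IEEE Trans. Inf. Theory **9**, 136–143 (1963)
11. Jägersküpper, J.: General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, University of Dortmund (2007)
12. Kabanov, Yu.M.: The capacity of a channel of the Poisson type. Theory Probab. Appl. **23**, 143–147 (1978)
13. Kimura, M.: Natural selection as the process of accumulating genetic information in adaptive evolution. Genet. Res. **2**, 127–140 (1961)
14. Macbeath, A.M.: A theorem on non-homogeneous lattices. Ann. Math. **56**, 269–293 (1952)
15. Morinaga, D., Fukuchi, K., Sakuma, J., Akimoto, Y.: Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467
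16. Pronzato, L., Wynn, H.P., Zhigljavsky, A.A.: Dynamical Search. Chapman & Hall/CRC, Boca Raton (2000)
17. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
18. Tarłowski, D.: On the convergence rate issues of general Markov search for global minimum. J. Glob. Optim. **69**, 869–888 (2017)
19. Tarłowski, D.: On asymptotic convergence rate of random search. J. Glob. Optim. **89**, 1–31 (2024)
20. Teytaud, O., Gelly, S.: General lower bounds for evolutionary algorithms. In: Parallel Problem Solving from Nature IX, LNCS 4193, pp. 21–31. Springer (2006)
21. Tikhomirov, A.S.: Lower bounds on the convergence rate of the Markov symmetric random search. Comput. Math. Math. Phys. **51**, 1524–1538 (2011)
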